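# Covering numbers of Gaussian reproducing kernel Hilbert spaces on high-dimensional cubes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Covering numbers; Gaussian RKHS; High dimensions; Optimal design; Small deviations

**Abstract.** Kühn [J. Complexity 27 (2011) 489–499] found the order of the metric entropy of the unit ball of a Gaussian reproducing kernel Hilbert space in $C([0,1]^d)$, for fixed $d$ and $\varepsilon\to0$. We fix the kernel width and let $d\to\infty$.

For every $0<\varrho<1$ we determine the entropy at $\varepsilon=\varrho^d$ up to factors independent of $d$. There is a phase transition. Down to a critical exponential accuracy the order is $\varepsilon^{-2}d\log d$. For each smaller $\varrho$ it is
$$d^{-1/2}Z(\alpha)^d\Big(\frac{d\log d}{\varepsilon^2\log\log d}\Big)^{\alpha},$$
where $\alpha\in(0,1)$ depends on $\varrho$, and $Z(\alpha)$ is the value of a one-dimensional design problem. For fixed width we also obtain the exact order in $d$ of the best constants in the polynomial entropy bounds of learning theory, and of the logarithmic small deviation probabilities of the associated Gaussian field at radius $\varrho^d$.

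## 1. Introduction

Error bounds for kernel methods depend on the size of the hypothesis space, which is commonly measured by covering numbers [4,16]. The standard example is the reproducing kernel Hilbert space (RKHS) $H_\sigma([0,1]^d)$ of the kernel $\exp(-\sigma^2\|x-y\|_2^2)$. Let $\mathcal H_d(\varepsilon)$ be the logarithm of the least number of balls of radius $\varepsilon$ in $C([0,1]^d)$ that cover its unit ball. Improving a bound of Zhou [21], Kühn [11] proved that for fixed $\sigma$ and $d$
$$\mathcal H_d(\varepsilon)\asymp\frac{(\log\frac1\varepsilon)^{d+1}}{(\log\log\frac1\varepsilon)^d}\qquad(\varepsilon\to0).\tag{1}$$

This takes effect only when $\varepsilon$ is very small in terms of $d$. Learning problems often have many variables, and Kühn [11, Remark 4] pointed out that the dependence on $d$ matters there. Steinwart and Fischer [17] studied it, in particular for the constants
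$$K_p(d)=\sup_{0<\varepsilon\le1}\varepsilon^p\,\mathcal H_d(\varepsilon)$$
in the oracle inequalities for support vector machines. For the cube, their results bound $K_p(d)$ by an exponential function of $d$. Related work gives general spectral bounds [20], $L_2$-entropy on high-dimensional spheres [14], and sharp information gain bounds on cubes of fixed dimension [7]. To our knowledge, not even the exponential growth rate of $K_p(d)$ was known.

We determine the exact order. For a probability measure $\mu$ on $[0,1]$, let $\lambda_j(\mu)$ be the eigenvalues of the one-dimensional kernel in $L_2(\mu)$, and put
$$Z(\alpha)=\max_\mu\sum_j\lambda_j(\mu)^\alpha,\qquad \theta_*=\max_\mu\sum_j\lambda_j(\mu)\log\frac1{\lambda_j(\mu)}.\tag{2}$$
We show that for fixed $\sigma,\theta>0$ and $d\to\infty$
$$\mathcal H_d(e^{-\theta d/2})\asymp\begin{cases}e^{\theta d}\,d\log d,&\theta\le\theta_*,\\[1mm] \big(e^{\alpha\theta}Z(\alpha)\big)^d\,d^{\alpha-1/2}\Big(\dfrac{\log d}{\log\log d}\Big)^{\alpha},&\theta>\theta_*,\end{cases}$$
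where $\alpha\in(0,1)$ minimizes $e^{\alpha\theta}Z(\alpha)$. The upper bound in the first line uses only that the feature map is bounded and Lipschitz. Thus analyticity gains nothing until the accuracy passes the threshold given by $\theta_*$. This number is the capacity of a pure-state quantum channel in the sense of [6].

The factor $\log d/\log\log d$ comes from the fine structure of the first problem in (2). Its maximizer turns out to have infinitely many atoms, which accumulate only at the midpoint. Among measures within $1/d$ of the maximum, the largest Shannon entropy at resolution $d^{-1/2}$ has exactly this order. That entropy is the cost, per coordinate, of specifying where a peak of a function lies.

Several ideas are borrowed. The optimality conditions are of Kiefer–Wolfowitz type [9], and the use of canonical moments for design problems follows [5]. Limit theorems were applied to tensor product spectra in [13]. Our lower bound is modelled on threshold decoding of sparse superposition codes [8]. A different probabilistic method recently gave sharp sup-norm entropy bounds for mixed smoothness in fixed dimension [2].

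Section 2 collects the tools, and Section 3 analyses the one-dimensional problem. The main theorem is proved in Section 4 and applied to small deviations in Section 5.

## 2. Preliminaries

The width $\sigma$ is fixed. Positive constants $c,C$ may change from line to line. They may depend on $\sigma$ and on the fixed parameters $\alpha,A$ below, but not on $d$ or $\varepsilon$. We write $f\asymp g$ if $cg\le f\le Cg$. The dimension is always assumed large.

We use Dudley's bound and Gaussian concentration [12], the inequalities of Bernstein, Berry–Esseen and Kolmogorov–Rogozin [15], and classical facts about polynomials [19].

### 2.1. Two estimates for covering numbers

Consider a continuous kernel $K$ on a compact metric space $\Omega$, with RKHS $H_K$ and $k_x=K(x,\cdot)$. Let $\mathcal H(\varepsilon)$ be the entropy of the unit ball of $H_K$ in $C(\Omega)$. If the centered Gaussian process $G$ with covariance $K$ is continuous, put $\varphi(\delta)=-\log\mathbb P(\|G\|_\infty\le\delta)$. Kuelbs and Li [10] proved
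$$\mathcal H(\varepsilon)\le2\delta^2/\varepsilon^2+\varphi(\delta)\qquad(\varepsilon,\delta>0).\tag{3}$$
For lower bounds we use the following lemma.

**Lemma 1.** *For every $B\ge1$ there is $c_B>0$ with the following property. Let $\Pi$ be an orthogonal projection in $H_K$, let $v,n>0$ and $\Lambda\ge20$, and put $r(x,y)=\langle\Pi k_x,k_y\rangle/v$. Suppose that $P$ is a probability measure on $\Omega$ and that for $P$-almost all $y$*
$$\frac1B\le r(y,y)\le B,\qquad\int r(x,y)^2\,dP(x)\le\frac Bn,\qquad P\Big\{x:|r(x,y)|>\frac{c_B}\Lambda\Big\}\le\frac{e^{-\Lambda}}n.$$
*Then $\mathcal H(c_B\sqrt{v/m})\ge\Lambda m/8$ for all integers $1\le m\le c_Bn/\Lambda$.*

**Proof.** Let $f=\sum_{i\le m}\pm r(x_i,\cdot)$, with independent random signs and independent points $x_i$ of law $P$. Then $\mathbb E\|f\|_{H_K}^2\le mB/v$.

Fix $y$ as in the hypothesis. The probability that some summand of $f(y)$ exceeds $c_B/\Lambda$ in modulus is at most $e^{-\Lambda}$. For small $c_B$, Bernstein's inequality for the truncated summands gives
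$$\mathbb P\big(|f(y)|\ge1/(4B)\big)\le3e^{-\Lambda}.$$
The same bound holds at $y=x_i$ for the sum with its $i$-th term removed.

Put $E_f=\{|f|\ge1/(4B)\}$. Call an outcome good if $\|f\|_{H_K}^2\le4mB/v$, $P(E_f)\le e^{-\Lambda/2}$, and $|f(x_i)|\ge3/(4B)$ for at least $m/2$ indices. By Markov's inequality, good outcomes have probability at least $1/2$.

Suppose a ball of radius $1/(4B)$ in $C(\Omega)$ contains a good $f_0$. Every good $f$ in this ball has at least $m/2$ of its points $x_i$ in $E_{f_0}$. This event has probability at most $2^me^{-\Lambda m/4}$. Hence at least $2^{-m-1}e^{\Lambda m/4}\ge e^{\Lambda m/8}$ such balls are needed to cover the good functions. Rescaling completes the proof. □

### 2.2. Gaussian RKHSs and designs

An affine substitution turns $[0,1]$ into $X=[-a,a]$, where $a=\sigma/\sqrt2$, and the one-dimensional kernel into $K(x,y)=e^{-(x-y)^2/2}$. Its RKHS $H$ has the orthonormal basis
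$$e_n(x)=x^ne^{-x^2/2}/\sqrt{n!}\qquad(n\ge0),$$
see [18]. The space on $X^d$ is $H^{\otimes d}$, with $k_x=k_{x_1}\otimes\dots\otimes k_{x_d}$.

A *design* is a probability measure $\mu$ on $X$. Define $T_\mu$ on $H$ by $\langle T_\mu f,f\rangle=\int f^2d\mu$. We use the same notation for measures on $X^d$. The eigenvalues $\lambda_0\ge\lambda_1\ge\dots$ of $T_\mu$ are those in (2), and we denote orthonormal eigenvectors by $u_j\in H$. We have $\sum\lambda_j=1$ and
$$\sum_{j\ge n}\lambda_j\le\sup_{x\in X}\sum_{j\ge n}e_j(x)^2\le a^{2n}/n!.\tag{4}$$
Consequently
$$Z_\mu(\alpha)=\sum_j\lambda_j^\alpha\qquad\text{and}\qquad\theta_\mu(\alpha)=-Z_\mu'(\alpha)/Z_\mu(\alpha)$$
are jointly continuous in $\alpha>0$ and $\mu$, with the weak topology. The maxima in (2) are therefore attained.

**Lemma 2.** *If $\mu$ has infinite support, then $T_\mu$ is injective and $\lambda_0>\lambda_1$. With suitable signs, $c\le u_0<1$ on $X$, and $\phi=u_1/u_0$ satisfies $\phi(x')-\phi(x)\ge c(x'-x)$ for $x<x'$. Here $c$ depends only on $a$.*

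**Proof.** Injectivity follows from analyticity. By the Perron–Jentzsch theorem, $\lambda_0$ is simple and $u_0\ge0$. Since $u_0\le1$,
$$\lambda_0u_0(x)=\int K(x,y)u_0(y)\,d\mu(y)\ge c\int u_0^2\,d\mu=c\lambda_0.$$
If $u_0(x)=1$, then $u_0=k_x$. This is impossible, because Gaussian convolution is injective on measures and $u_0\mu$ is not a point mass.

The second exterior power of the integral operator has the kernel
$$K(x,y)K(x',y')-K(x,y')K(x',y)\ge c(x'-x)(y'-y)\qquad(x<x',\ y<y').$$
Its leading eigenfunction $W(x,x')=u_0(x)u_1(x')-u_1(x)u_0(x')$ can therefore be taken nonnegative for $x<x'$. Also $W(y,y')\le\|k_y\wedge k_{y'}\|\le y'-y$. Hence
$$\lambda_0\lambda_1W(x,x')\ge c(x'-x)\iint_{y<y'}W^2\,d\mu\,d\mu=c(x'-x)\lambda_0\lambda_1.$$
Finally, $\phi(x')-\phi(x)\ge W(x,x')$. □

For $0<\alpha<1$, the *deficit* of a design $\mu'$ is $\Delta(\mu')=Z(\alpha)-Z_{\mu'}(\alpha)$.

**Lemma 3.** *Let $0<\alpha<1$. There is exactly one design $\mu$ with deficit zero. It is symmetric and has infinite support. If $(\lambda_i,u_i)$ are its eigenpairs and $\mu'$ has deficit $\Delta$, then*
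$$\|T_{\mu'}-T_\mu\|+|\theta_{\mu'}(\alpha)-\theta_\mu(\alpha)|\le C\sqrt\Delta,\qquad\langle T_{\mu'}u_i,u_i\rangle\le C(\lambda_i+\Delta\lambda_i^{1-\alpha}).\tag{5}$$

**Proof.** For positive operators,
$$\operatorname{tr}S^\alpha=\frac{\alpha\sin\pi\alpha}\pi\int_0^\infty\log\det(1+S/s)\,s^{\alpha-1}ds.\tag{6}$$
Thus $\operatorname{tr}S^\alpha$ is concave and subadditive. Monotone convergence of the difference quotients gives
$$\frac d{d\tau}\Big|_{0+}\operatorname{tr}\big((1-\tau)S+\tau S'\big)^\alpha=\alpha\big(\operatorname{tr}S^{\alpha-1}S'-\operatorname{tr}S^\alpha\big),\tag{7}$$
where $0^{\alpha-1}=\infty$. A maximizer $\mu$ therefore satisfies $\operatorname{tr}T_\mu^{\alpha-1}T_{\mu'}\le Z(\alpha)$ for every $\mu'$. Taking $\mu'$ uniform shows that $T_\mu$ is injective, so $\mu$ has infinite support.

Let $(\lambda_j',u_j')$ be a complete system of eigenpairs for $\mu'$, and put
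$$F(s,s')=(1-\alpha)s^\alpha+\alpha s^{\alpha-1}s'-s'^\alpha\ge0.$$
The matrix $(\langle u_i,u_j'\rangle^2)$ is doubly stochastic, so
$$\sum_{i,j}\langle u_i,u_j'\rangle^2F(\lambda_i,\lambda_j')\le\Delta.$$
For $s,s'\le1$, the function $F$ is bounded below by each of
$$c(s-s')^2,\qquad\tfrac\alpha2s^{\alpha-1}s'-Cs^\alpha,\qquad c(s^{\alpha/2}-s'^{\alpha/2})^2.$$
The first bound controls the Hilbert–Schmidt norm of $T_{\mu'}-T_\mu$. The second gives the last inequality in (5). The third gives the bound for $\theta_{\mu'}(\alpha)$, by Cauchy–Schwarz, (4) and
$$|s^\alpha\log s-s'^\alpha\log s'|\le C|s^{\alpha/2}-s'^{\alpha/2}|\,(s^{\alpha/4}+s'^{\alpha/4}).$$
Since $T_\mu$ determines the moments of $e^{-x^2}\mu$, the maximizer is unique, and hence symmetric. □

By uniqueness and Danskin's theorem, $Z$ is differentiable on $(0,1)$, and
$$\theta(\alpha):=-Z'(\alpha)/Z(\alpha)=\theta_\mu(\alpha)$$
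for the maximizer $\mu$. The function $\log Z$ is strictly convex, since at each point it is touched from below by a strictly convex function $\log Z_\mu$. It tends to $\infty$ as $\alpha\to0$. By (4), it equals $(1-\alpha)\theta_*+O((1-\alpha)^2)$ as $\alpha\uparrow1$. Thus $\theta(\cdot)$ is a continuous decreasing bijection from $(0,1)$ onto $(\theta_*,\infty)$.

## 3. The one-dimensional design problem

Fix $0<\alpha<1$, and let $\mu$ be the maximizer. Put $Z=Z(\alpha)$, $\beta=\alpha/(1-\alpha)$ and $d\nu=e^{-x^2}d\mu$. The monic orthogonal polynomials of $\nu$ satisfy
$$x\pi_j=\pi_{j+1}+b_j\pi_{j-1}.$$
We write
$$h_j=\int\pi_j^2\,d\nu=h_0b_1\cdots b_j,\qquad p_j=\pi_j/\sqrt{h_j},\qquad\ell_j=h_j/j!.$$
By the theory of canonical moments [5], the recurrence coefficients of symmetric measures on $X$ with infinite support are exactly the sequences
$$b_j=a^2(1-\gamma_{j-1})\gamma_j,\qquad\gamma_0=0,\quad0<\gamma_j<1\ \ (j\ge1).\tag{8}$$
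In particular $b_j\le a^2$. We often use $n!/(n-m)!\ge(n/e)^m$, which gives $\ell_i/\ell_{i-m}\le(ea^2/i)^m$.

**Proposition 4.** *We have $\lambda_j\asymp\ell_j$ and $b_j\asymp j^{-\beta}$, and $(b_j)$ is eventually decreasing. The measure $\mu$ consists of infinitely many atoms, which accumulate only at $0$. Moreover $\mu([-\delta,\delta])\le C\delta^c$ for all $\delta>0$.*

**Proof.** Step 1. *A factorization.*

Write $x^n=\sum_jw_{nj}\pi_j$. Then $w_{nj}$ is the total weight of the nonnegative paths from $0$ to $j$ with $n$ steps $\pm1$, where ascents have weight $1$ and a descent from height $i$ has weight $b_i$. It vanishes unless $n=j+2k$ with $k\ge0$, and then $w_{nj}\le\binom nka^{2k}$. Thus the triangular matrix $V_{nj}=w_{nj}\sqrt{j!/n!}$ satisfies
$$0\le V_{j+2k,j}\le(ea^2)^k/k!.\tag{9}$$
The coefficient of $x^{n-2k}$ in $\pi_n$ also has modulus at most $\binom nka^{2k}$. So the moduli of the entries of $V^{-1}$ obey the same bound, and $V$ is bounded and boundedly invertible. Let $v_j$ be its columns, and put $D=\operatorname{diag}(\sqrt{\ell_j})$.

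In the bases $(e_n)$ and $(p_je^{-x^2/2})$, the embedding $H\to L_2(\mu)$ has the matrix $DV^*$. Hence $T_\mu$ has the same eigenvalues as
$$M=D\Gamma D,\qquad\Gamma=V^*V,$$
and $\lambda_j\asymp\ell_j$.

Minimizing the quadratic form of $M+s$ with the $j$-th coordinate fixed gives $((M+s)^{-1})_{jj}=1/(s+\ell_j\kappa_j(s))$, where
$$\kappa_j(s)=\inf_{\xi_j=1}\Big(\|V\xi\|^2+s\sum_{k\ne j}\xi_k^2/\ell_k\Big)\asymp1.$$
Therefore
$$(M^\alpha)_{jj}=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{\ell_j\kappa_j(s)}{s+\ell_j\kappa_j(s)}\,s^{\alpha-1}ds\asymp\ell_j^\alpha.\tag{10}$$

Step 2. *The Euler equation.*

Keep $h_0$ fixed and regard $M$ as a function of the $b_j$. Put
$$\partial_i=b_i\,\frac\partial{\partial b_i},\qquad R_i=\partial_i\big(\alpha^{-1}\operatorname{tr}M^\alpha-Z\operatorname{tr}M\big).$$
Varying finitely many $b_j$ replaces $M$ by $D\Gamma'D$, where $\Gamma'$ is invertible and depends smoothly on them in norm. We may therefore differentiate under the integral in (6).

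For every sequence (8), $\operatorname{tr}M$ is the mass of the corresponding measure $e^{x^2}\nu$. Thus $\operatorname{tr}M^\alpha\le Z(\operatorname{tr}M)^\alpha$, with equality at the maximizer. Differentiation in $\gamma_i$ yields
$$\frac{R_i}{\gamma_i}=\frac{R_{i+1}}{1-\gamma_i}.\tag{11}$$
On the other hand, with $Y=DM^{\alpha-1}D$,
$$R_i=\sum_{j\ge i}(M^\alpha)_{jj}+2\sum_{j,k}Y_{jk}\langle v_k,\partial_iv_j\rangle-Z\,\partial_i\operatorname{tr}M.\tag{12}$$

We need two bounds. The operators $Y_s=D(M+s)^{-1}D$ are uniformly bounded, and the resolvent identity reads
$$Y_s=D^2(D^2+s)^{-1}\big(1-(\Gamma-1)Y_s\big).$$
So $|(Y_s)_{jk}|\le C\ell_j/(\ell_j+s)$. Integration against $s^{\alpha-1}ds$ and symmetry give
$$|Y_{jk}|\le C\min(\ell_j,\ell_k)^\alpha.\tag{13}$$
Next, $\partial_iv_j$ is supported on indices $n>i$, and
$$\|\partial_iv_j\|_1\le C^m\,\ell_i/\ell_{i-m},\qquad m=\max(1,i-j).\tag{14}$$
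Indeed, $\partial_iw_{nj}$ is the total weight of the paths with one marked descent from height $i$. If $j<i-1$, mark also the first later descents from $i-1,\dots,j+1$. Let $n=j+2k$. The marked path is determined by its sequence of unmarked steps and the numbers of descents in the $m+1$ unmarked pieces. There are thus at most $2^k\binom n{k-m}$ marked paths, and
$$\partial_iV_{nj}\le b_i\cdots b_{i-m+1}\,n^{-m}\,C^k/(k-m)!.$$
Summation over $k\ge m$ proves (14).

By (9), the row sums of $V$ are bounded. The double sum in (12) is therefore at most, in modulus,
$$C\sum_j\ell_j^\alpha\|\partial_iv_j\|_1\le C\ell_i^\alpha\Big[\frac{\ell_i}{\ell_{i-1}}+\sum_{m=1}^iC^m\Big(\frac{\ell_i}{\ell_{i-m}}\Big)^{1-\alpha}\Big]=o(\ell_i^\alpha).\tag{15}$$
Also, (14) gives $|\partial_i\operatorname{tr}M|\le C^i\ell_i=o(\ell_i^\alpha/i)$. So $R_i\asymp\ell_i^\alpha$ for large $i$, and
$$\rho_i:=R_{i+1}/R_i\asymp(b_{i+1}/i)^\alpha\to0.$$
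By (8) and (11),
$$b_{i+1}=\frac{a^2\rho_i}{(1+\rho_i)(1+\rho_{i+1})}.\tag{16}$$
Together these relations give $b_i\asymp\rho_i\asymp i^{-\beta}$.

Step 3. *Monotonicity.*

We now know that $(\ell_i/\ell_{i-m})^{1-\alpha}\le(C/i)^m$. Splitting a path at its last descent gives
$$w_{j+2k,j}=\sum_{i=1}^{j+1}b_i\,w_{i+2k-2,i}.$$
Since $b_i\to0$, it follows that $V_{j+2k,j}\to0$ as $j\to\infty$ for each $k\ge1$. By (9), $\sum_{k<n}V_{nk}\to0$ as $n\to\infty$.

The terms of the double sum in (12) with $j\ne i-1$ now contribute $o(\ell_i^\alpha/i)$, by (15). Those with $j=i-1$ and $k\ge i$ contribute $O(\ell_i^\alpha\ell_i/\ell_{i-1})$, by (13). Those with $j=i-1$ and $k<i$ contribute $o(\ell_{i-1}^\alpha\ell_i/\ell_{i-1})$, because $\partial_iv_{i-1}$ is supported on $n>i$. Both quantities are $o(\ell_i^\alpha/i)$. Thus
$$R_i-R_{i+1}=(M^\alpha)_{ii}\,(1+o(1/i)).\tag{17}$$

Let $\kappa_j\asymp1$ be the minimum of $\|V\xi\|^2$ under the conditions $\xi_j=1$ and $\xi_k=0$ for $k>j$. Since $V$ preserves parity, only indices $k\equiv j\pmod2$ matter for $\kappa_j$ and $\kappa_j(s)$. For large $j$,
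$$-C\ell_{j+2}/s\le\kappa_j(s)-\kappa_j\le Cs/\ell_{j-2}.$$
For the upper bound, insert the minimizer for $\kappa_j$. For the lower bound, let $y$ be the norm of $(\xi_k)_{k>j}$. The expression defining $\kappa_j(s)$ is then at least $\kappa_j-Cy+sy^2/\ell_{j+2}$.

Inserting these bounds and $\kappa_j(s)\asymp1$ into (10), we obtain
$$\frac{(M^\alpha)_{jj}}{(\kappa_j\ell_j)^\alpha}=1+O\Big(\frac{\ell_{j+2}}{\ell_j}+\Big(\frac{\ell_j}{\ell_{j-2}}\Big)^{1-\alpha}\Big)=1+O(j^{-2}).\tag{18}$$

We claim that $\kappa_{j+1}/\kappa_j=1+o(1/j)$. The recurrence for $\pi_j$ gives
$$V_{n+1,j+1}=\sqrt{\frac{j+1}{n+1}}\;V_{nj}+\frac{b_{j+2}V_{n,j+2}}{\sqrt{(n+1)(j+2)}}.$$
If $U$ is the forward shift, the $j$-th column of $VU-UV$ therefore has norm $o(1/j)$, by (9) and dominated convergence.

The minimizer $\xi$ for $\kappa_j$ is $\kappa_j$ times the last column of the inverse of $(\Gamma_{kl})_{k,l\le j}$. These sections are uniformly positive definite. By (9), conjugation with $\operatorname{diag}(e^{ck})$ changes them little in norm if $c$ is small. Hence $|\xi_k|\le Ce^{-c(j-k)}$, and
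$$\sqrt{\kappa_{j+1}}\le\|VU\xi\|\le\sqrt{\kappa_j}+o(1/j).$$
Shifting the minimizer for $\kappa_{j+1}$ backwards loses only an exponentially small coordinate and gives the reverse inequality. This proves the claim.

Combining the claim with (17) and (18),
$$\rho_i\,\frac{1-\rho_{i+1}}{1-\rho_i}=\Big(\frac{b_{i+1}}{i+1}\Big)^\alpha(1+o(1/i)).$$
By (16) this means
$$\log\rho_i=-\beta\log(i+1)+f(\rho_i,\rho_{i+1})+o(1/i),$$
with $f$ smooth near the origin. The bounded sequence $y_i=\log(\rho_{i+1}/\rho_i)$ thus satisfies
$$y_i=-\beta/i+o(|y_i|+|y_{i+1}|+1/i).$$
Taking suprema over tails gives $y_i=O(1/i)$, and then $iy_i\to-\beta$. By (16), $i\log(b_{i+1}/b_i)\to-\beta$ as well. So $(b_i)$ is eventually decreasing.

Step 4. *The measure.*

Since $b_j\to0$, the Jacobi matrix of $\nu$ is compact. Its spectrum is the support of $\mu$, which proves the assertion about atoms.

Let $m=\nu([-\delta,\delta])$ and $\xi_j=\int_{[-\delta,\delta]}p_j\,d\nu$. Then $\xi_0=m/\sqrt{h_0}$, $\sum\xi_j^2\le m$, and
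$$\big|\sqrt{b_{2k}}\,\xi_{2k}+\sqrt{b_{2k-1}}\,\xi_{2k-2}\big|=\Big|\int_{[-\delta,\delta]}xp_{2k-1}\,d\nu\Big|\le\delta\sqrt m.$$
As $b_{2k-1}\ge b_{2k}$ for large $k$, induction gives
$$|\xi_{2k}|\ge cm-Ck^{1+\beta/2}\delta\sqrt m.$$
For any $n$, some $k\le n$ has $|\xi_{2k}|\le\sqrt{m/n}$. Hence $\sqrt m\le C(n^{-1/2}+n^{1+\beta/2}\delta)$. Taking $n$ to be a small power of $1/\delta$ completes the proof. □

Divide $X$ into $\lceil\sqrt d\rceil$ closed intervals of equal length, called *cells*. Let $\operatorname{Ent}(\mu')$ be the Shannon entropy of the cell probabilities of $\mu'$. Here we regard designs as measures on the disjoint union of the cells, so that $\operatorname{Ent}$ is continuous and concave. Put
$$L_d=\frac{\log d}{\log\log d}.$$

**Proposition 5.** *For all large $d$ the following hold.*

*(a) There is a design $\mu_d$ with $\Delta(\mu_d)\le1/d$ and $\mu_d\ge c\,\omega$, where $\omega$ is a probability measure with density at most $\sqrt d\,e^{-cL_d}$.*

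*(b) Every design $\mu'$ satisfies $\operatorname{Ent}(\mu')\le C_0L_d\,(1+d\,\Delta(\mu'))$, with $C_0$ independent of $d$ and $\mu'$.*

**Proof.** By Proposition 4 and the identity $\alpha(1+\beta)=\beta$,
$$h_N=e^{O(N)}(N!)^{-\beta},\qquad\ell_N^\alpha=e^{O(N)}(N!)^{-\beta}.\tag{19}$$

(a) Suppose a measure $\nu'$ on $X$ has the same moments as $\nu$ up to order $2N$. The two measures then have the same $N$-point Gauss rule, and its remainder has the form $h_Nf^{(2N)}(\xi)/(2N)!$ for both. If $f$ is entire, real on $X$, and $|f(z)|\le e^{|z|^2}$, Cauchy's estimate with radius $\sqrt N$ gives
$$\Big|\int f\,d(\nu'-\nu)\Big|\le C^N\ell_N.$$
This applies to $f=e^{x^2}$, and to $f=e^{x^2}u^2$ with $\|u\|_H\le1$. The normalization $\mu'$ of $e^{x^2}\nu'$ therefore satisfies $\|T_{\mu'}-T_\mu\|\le C^N\ell_N$. By Weyl's inequality,
$$\Delta(\mu')\le N(C^N\ell_N)^\alpha+\sum_{j\ge N}\lambda_j^\alpha\le C_1^N(N!)^{-\beta}.$$
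Let $N$ be minimal such that the right side is at most $1/d$. Then $N\asymp L_d$, and $h_{N+1}\ge c_1^N/d$ by (19).

Fix $0<\delta<\min(a/2,\sqrt{c_1}/6)$ and an atom $x_0$ with $|x_0|<\delta/2$. Since $b_j\to0$, the recurrence gives $|\pi_j(z)|\le C(3\delta)^j$ for complex $|z|\le2\delta$. Hence, for $|x|\le\delta$,
$$\sum_{j\le N+1}p_j'(x)^2\le C(3\delta)^{2N}/h_{N+1}\le Cd\,4^{-N}.$$
Also $\sum_jp_j(x_0)^2\le1/\nu(\{x_0\})$. So $\sum_{j\le N+1}p_j^2\le C$ on the interval $[x_0,x_0+2^N/\sqrt d\,]$, whose length tends to zero. If $\omega$ is the uniform distribution on this interval, then
$$\int f^2d\omega\le C\int f^2d\nu\qquad\text{for all polynomials $f$ of degree at most }N+1.$$

By the Markov–Lukács theorem, a polynomial of degree at most $2N$ that is nonnegative on $X$ equals $f_1^2+(a^2-x^2)f_2^2$, with $\deg f_1\le N$ and $\deg f_2<N$. Apply the last inequality to $f_1$ and to $(a^2-x^2)f_2$. It follows that $\nu-c\omega$ is nonnegative on all such polynomials. Its moments up to order $2N$ are thus those of a positive measure $\nu''$ on $X$. The choice $\nu'=\nu''+c\omega$ proves (a).

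(b) We may assume $\Delta(\mu')\le1/d$. Otherwise apply this case to $(1-\tau)\mu+\tau\mu'$ with $\tau=1/(d\,\Delta(\mu'))$, and use concavity.

Let $N$ be maximal with $\ell_N^\alpha\ge1/d$. Then $N\asymp L_d$ and $h_N\le C^N/d$. By (5),
$$\langle T_{\mu'}u_i,u_i\rangle\le C\lambda_i\quad(i\le N),\qquad\sum_{i>N}\langle T_{\mu'}u_i,u_i\rangle\le C\ell_N.$$
The function $f=\pi_Ne^{-x^2/2}/\sqrt{N!}$ has $\|f\|_H\le\|V^{-1}\|$ and $\langle T_\mu f,f\rangle=\ell_N$. Expand it in the $u_i$. The triangle and Cauchy–Schwarz inequalities give $\langle T_{\mu'}f,f\rangle\le CN\ell_N$. Thus
$$\int\pi_N^2\,d\mu'\le C^N/d.\tag{20}$$

Let $\mathcal Z$ be the zero set of $\pi_N$. It is the spectrum of the section $J_N$ of the Jacobi matrix with indices $0,\dots,N-1$. Put $m=\lceil\sqrt N\rceil$ and $\delta=N^{-\min(\beta/5,1/2)}$.

For $j\in\{m,m+1\}$, the block of $J_N$ with indices greater than $j$ has norm at most $Cm^{-\beta/2}\le\delta/2$. For $x\in X\setminus\mathcal Z$ with $|x|\ge\delta$, Cramer's rule gives
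$$\frac1{\operatorname{dist}(x,\mathcal Z)}\ge\big|((x-J_N)^{-1})_{jj}\big|\ge\frac{|\pi_j(x)|\,(|x|/2)^{N-j-1}}{|\pi_N(x)|}.$$
Running the recurrence backwards to $\pi_0=1$ shows that
$$\max(|\pi_m(x)|,|\pi_{m+1}(x)|)\ge e^{-Cm\log m}\ge e^{-N}.$$
Hence
$$\operatorname{dist}(x,\mathcal Z)\le(C/|x|)^N|\pi_N(x)|\qquad(|x|\ge\delta).\tag{21}$$

Give each cell $I$ the weight $(1+\sqrt d\operatorname{dist}(I,\mathcal Z))^{-2}$. These weights sum to at most $CN$. Gibbs' inequality gives
$$\operatorname{Ent}(\mu')\le\log(CN)+2\int\log\big(1+\sqrt d\operatorname{dist}(x,\mathcal Z)\big)\,d\mu'\le CN\Big(1+\int\chi\,d\mu'\Big),$$
where $\chi(x)=\log(C/\max(|x|,\delta))\ge0$. On $|x|\ge\delta$ we used (20), (21) and Jensen's inequality. On $|x|<\delta$ we used $\log d\le CN\log N$.

It remains to bound $\int\chi\,d\mu'$. Proposition 4 gives $\int\chi\,d\mu\le C$. The function $e^{x^2}\chi$ has Lipschitz constant at most $C/\delta\le Cm$. By Jackson's theorem it is uniformly within $C$ of a polynomial of degree $m$. This polynomial is bounded by $C\log N$ on $X$, so its coefficients are at most $C^m$. By (5),
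$$\Big|\int x^ne^{-x^2}d(\mu'-\mu)\Big|=\sqrt{n!}\;|\langle(T_{\mu'}-T_\mu)e_n,e_0\rangle|\le C\sqrt{n!/d}.$$
Therefore $\int\chi\,d\mu'\le C+C^m\sqrt{m!/d}\le C$. □

## 4. Main result and proof

**Theorem 6.** *Let $\sigma>0$ and $A>0$. For all sufficiently large $d$ the following hold, with constants independent of $d$ and $\varepsilon$.*

*(i) If $\varepsilon\le1/4$ and $\log\varepsilon^{-2}\le\theta_*d+A\sqrt d$, then*
$$\mathcal H_d(\varepsilon)\asymp\frac{d\log d}{\varepsilon^2}.$$

*(ii) Fix $0<\alpha<1$. If $|\log\varepsilon^{-2}-\theta(\alpha)d|\le A\sqrt d$, then*
$$\mathcal H_d(\varepsilon)\asymp\Phi_d(\varepsilon):=\frac{Z(\alpha)^d}{\sqrt d}\Big(\frac{d\log d}{\varepsilon^2\log\log d}\Big)^\alpha.$$

*In both parts the upper estimate holds for all $0<\varepsilon\le1$.*

Since $\theta(\cdot)$ maps $(0,1)$ onto $(\theta_*,\infty)$, the theorem covers $\varepsilon=\varrho^d$ for every fixed $0<\varrho<1$.

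**Proof.** Let $G_d$ be the centered Gaussian field on $X^d$ with the Gaussian kernel as covariance, and let $\varphi_d$ be its small deviation function.

Step 1. *Upper estimates.*

Since $\|k_x-k_y\|\le\min(2,\|x-y\|_2)$, Dudley's bound gives $\mathbb E\|G_d\|_\infty\le C\sqrt{d\log d}$. Together with (3), this proves the upper estimate in (i).

For (ii), write $Z=Z(\alpha)$, $\Lambda=dL_d$ and $v(t)=Z^dd^{-1/2}t^{\alpha-1}$.

*A regularized design.* Define $Q$ by $Qe_n=d^{-1/\alpha}2^{-n}e_n$, so that $\operatorname{tr}Q^\alpha\le C/d$. Let $\mu'$ maximize
$$\operatorname{tr}(T_{\mu'}+Q)^\alpha+\frac\alpha{C_0\Lambda}\operatorname{Ent}(\mu').$$
Denote its cell probabilities by $p(I)$, and put
$$S=T_{\mu'}+Q,\qquad g(x)=\langle S^{\alpha-1}k_x,k_x\rangle.$$
Comparison with the maximizer $\mu$ shows that $\Delta(\mu')\to0$. Hence $S\to T_\mu$ in norm, by (5). Subadditivity and Proposition 5(b) give
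$$\operatorname{tr}S^\alpha+\frac{\operatorname{Ent}(\mu')}{C_0\Lambda}\le Z+\frac Cd.\tag{22}$$
Differentiate in the direction of a point mass at $x\in I$. By (7) and (22),
$$g(x)+\frac1{C_0\Lambda}\log\frac1{p(I)}\le Z+\frac Cd.$$
Thus $p(I)>0$, and $g\asymp1$ because $\|S\|\le2$. For a box $\mathbf I=I_1\times\dots\times I_d$ put $p(\mathbf I)=\prod p(I_i)$. Then
$$\prod_ig(x_i)\le CZ^d\,p(\mathbf I)^{c/\Lambda}\qquad(x\in\mathbf I).\tag{23}$$

Operator monotonicity gives $S^{\alpha-1}\le Q^{\alpha-1}$. So $x\mapsto S^{(\alpha-1)/2}k_x$ extends to an entire function of norm at most $d^C$ on $|z|\le3a$. On $X$ its norm is at most $C$. Truncate its Taylor series at degree $C\log d$ and apply Markov's polynomial inequality. This shows that the unit vectors
$$\psi(x)=S^{(\alpha-1)/2}k_x/\sqrt{g(x)}$$
have Lipschitz constant at most $C\log^2d$. Their tensor products $\psi(x)=\bigotimes_i\psi(x_i)$ have the same Lipschitz bound for $\|\cdot\|_2$, since $1-\prod r_i\le\sum(1-r_i)$ for $r_i\in[-1,1]$.

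*The factor $d^{-1/2}$.* Let $(s_j,\tilde u_j)$ be the eigenpairs of $S$. Choose an index $j$ with probability $\langle\psi(x),\tilde u_j\rangle^2$ for some $x\in X$, or with probability $s_j^\alpha/\operatorname{tr}S^\alpha$. By Lemma 2 and $S\to T_\mu$, the events $j=0$ and $j\ne0$ both have probability at least $c$, and $s_0/s_1\ge1+c$.

By the Kolmogorov–Rogozin inequality, a sum of at least $\lfloor d/2\rfloor$ independent variables $\log s_j$ of this kind falls into any given unit interval with probability at most $C/\sqrt d$. The functions
$$y^{-\alpha}\log(1+y)\qquad\text{and}\qquad w(y)=\frac{y^{1-\alpha}}{1+y}$$
decay exponentially in $|\log y|$. The first of them, with (22), gives for every $t>0$
$$\log\det(1+tS^{\otimes d})\le C\,t\,v(t).\tag{24}$$
For $W=w(tS^{\otimes d})$, the second gives
$$\|W^{1/2}(\zeta\otimes\psi(x''))\|^2\le Cd^{-1/2}\|\zeta\|^2.$$
Here $x''$ consists of at least $\lfloor d/2\rfloor$ coordinates, and $\zeta$ is any vector in the remaining tensor factors. To see this, expand $\zeta$ in the eigenbasis.

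Put $F(x)=d^{1/4}W^{1/2}\psi(x)$. Changing half of the coordinates at a time, we get
$$\|F(x)\|\le C,\qquad\|F(x)-F(y)\|\le C\log^2d\;\|x-y\|_2.$$
By (23),
$$(1+tS^{\otimes d})^{-1/2}k_x=\eta(x)F(x),\qquad\eta(x)^2\le Cv(t)\,p(\mathbf I)^{c/\Lambda}\quad(x\in\mathbf I),\tag{25}$$
with a scalar $\eta(x)$.

*Chaining.* Each box has diameter at most $2a$. By Dudley's bound, the Gaussian field with covariance $\langle F(x),F(y)\rangle$ has expected maximal modulus at most $C\sqrt{d\log\log d}\le C\sqrt\Lambda$ on each box. By concentration, its maximal modulus on $\mathbf I$ exceeds $C\sqrt{\Lambda+\log(2/p(\mathbf I))}$ with probability at most $p(\mathbf I)/2$.

Let $G_{d,t}$ be the Gaussian field with covariance $\langle(1+tS^{\otimes d})^{-1}k_x,k_y\rangle$. A union bound and (25) give
$$\mathbb P\big(\|G_{d,t}\|_\infty\le C\sqrt{\Lambda v(t)}\big)\ge1/2.$$
In the eigenbasis of $S^{\otimes d}$, the law of $G_{d,t}$ has density at most $\det(1+tS^{\otimes d})^{1/2}$ with respect to that of $G_d$.

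Now take $t=\Lambda/\varepsilon^2$, so that $tv(t)=\Phi_d(\varepsilon)\ge1$. By (24),
$$\varphi_d\big(C\varepsilon\sqrt{\Phi_d(\varepsilon)}\big)\le C\,\Phi_d(\varepsilon).\tag{26}$$
The upper estimate in (ii) follows from (3).

We note one more consequence. By concavity of $\log\det$, (24) and (25), every probability measure $P$ on $X^d$ satisfies, for all $t>0$,
$$\log\det(1+tT_P)\le\log\det(1+tS^{\otimes d})+t\operatorname{tr}\big[(1+tS^{\otimes d})^{-1}T_P\big]\le C\,t\,v(t).\tag{27}$$

Step 2. *Lower estimates.*

We treat both parts together. In (ii) let $E=L_d$. In (i) let $E=\log d$ and $\alpha=1$. Put $t=dE/\varepsilon^2$. Let $v=v(t)$ in (ii) and $v=1$ in (i). We must prove that $\mathcal H_d(\varepsilon)\ge c\,tv$.

*The design.* In (ii), take $\mu_d$ from Proposition 5(a). By (5), $T_{\mu_d}\to T_\mu$ and $\theta_{\mu_d}(\alpha)=\theta(\alpha)+O(d^{-1/2})$.

In (i), let $\mu$ attain $\theta_*$. Its support is infinite. Otherwise, adding mass $\tau$ at a new point would create an eigenvalue of order $\tau$ and change the others by $O(\tau)$. This would increase $\theta_\mu(1)$ for small $\tau$.

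Hence $\mu$ charges a compact subinterval of $(-a,a)$. Define $\mu_d$ by convolving this part of $\mu$ with the uniform distribution on $[-d^{-1/3},d^{-1/3}]$. Taylor's formula gives $\|T_{\mu_d}-T_\mu\|\le Cd^{-2/3}$. By (4) and the Hölder continuity of $s\log s$ with any exponent below $1$, we have $\theta_{\mu_d}(1)=\theta_*+O(d^{-1/2})$.

In both cases $\mu_d\ge c_0\omega$, where $\omega$ is a probability measure with density at most $\sqrt d\,e^{-cE}$. From now on $(\lambda_j,u_j)$ are the eigenpairs for $\mu_d$, and $Z_d=\sum\lambda_j^\alpha$. Note that $Z_d^{\,d}\asymp Z(\alpha)^d$.

*The diagonal.* Let $P_0=\mu_d^{\otimes d}$, and let $\Pi$ be the spectral projection of $T_{P_0}$ for $[0,1/t]$. Put $r(x,y)=\langle\Pi k_x,k_y\rangle/v$. Then
$$v\int r(x,x)\,dP_0=Z_d^{\,d}\;\mathbb E\big[e^{-(1-\alpha)\Sigma};\ \Sigma\ge\log t\big].$$
Here $\Sigma$ is a sum of $d$ independent variables, each equal to $-\log\lambda_j$ with probability $\lambda_j^\alpha/Z_d$. They have mean $\theta_{\mu_d}(\alpha)$. Their third moments are bounded by (4), and their variances are bounded below because $T_{\mu_d}\to T_\mu$.

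We apply the Berry–Esseen inequality. In (i) it gives $\mathbb P(\Sigma\ge\log t)\ge c$. In (ii) it gives $\mathbb P(0\le\Sigma-\log t\le C)\ge c/\sqrt d$ for a sufficiently large $C$. In both cases
$$\int r(x,x)\,dP_0\ge c.\tag{28}$$

Moreover, for every Borel set $U\subset X^d$,
$$\int_Ur(x,x)\,dP_0\le C\,P_0(U)^\alpha.\tag{29}$$
In (i) this is trivial. In (ii), let $T_U$ be the operator of $P_0|_U$. Then $0\le t\Pi T_U\Pi\le1$. Applying (27) with $tP_0(U)$ in place of $t$, we get
$$t\operatorname{tr}\Pi T_U\Pi\le2\log\det(1+tT_U)\le C\,P_0(U)^\alpha\,tv,$$
which is (29).

Define
$$\Psi(x)=\big(\lambda_j^{(\alpha-1)/2}|u_j(x)|/\sqrt{Z_d}\big)_{j\ge0},\qquad q(x)=\|\Psi(x)\|^2,$$
so that $\int q\,d\mu_d=1$. By (28) and (29), $r(x,x)\ge c$ on a set of measure at least $c$. By Markov's inequality, for a large constant $B$ the set
$$\Omega_0=\Big\{x:\ B^{-1}\le r(x,x)\le B,\quad\prod_iq(x_i)\le B,\quad\sum_iq(x_i)\le Bd\Big\}$$
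has $P_0(\Omega_0)\ge c$.

Expand $P_0=(c_0\omega+(\mu_d-c_0\omega))^{\otimes d}$ and discard the terms with fewer than $c_0d/2$ factors $\omega$. Their total mass tends to zero. Restrict what remains to $\Omega_0$ and normalize it. This gives a probability measure $P\le CP_0$. With $n=tv$,
$$\int r(x,y)^2\,dP(x)\le Cv^{-2}\langle T_{P_0}\Pi k_y,\Pi k_y\rangle\le C/n\qquad(y\in\Omega_0).$$

*Decay off the diagonal.* Let $\phi=u_1/u_0$ and $\delta_i=\big||\phi(x_i)|-|\phi(y_i)|\big|$. Lagrange's identity for the first two coordinates and Lemma 2 give
$$\langle\Psi(x_i),\Psi(y_i)\rangle^2\le q(x_i)q(y_i)-c\,\delta_i^2.$$
Since $\mathbf 1_{\{\lambda\le1/t\}}\le(t\lambda)^{\alpha-1}$, we obtain for $x,y\in\Omega_0$
$$|r(x,y)|\le\sqrt d\,\prod_i\langle\Psi(x_i),\Psi(y_i)\rangle\le B\sqrt d\,\exp\Big(-c\sum_i\frac{\delta_i^2}{q(x_i)q(y_i)}\Big).$$

Suppose that $|r(x,y)|>d^{-2}$. At most $c_0d/8$ indices have $q(x_i)+q(y_i)>16B/c_0$. Among the others, at most $c_0d/8$ have $\delta_i>C\sqrt{(\log d)/d}$, if $C$ is large.

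Fix $y$. By Lemma 2, the set of $x_i$ with $\delta_i\le C\sqrt{(\log d)/d}$ has $\omega$-measure at most $C\sqrt{\log d}\,e^{-cE}$. In each retained term, at least $c_0d/4$ of the coordinates with law $\omega$ must fall into such sets. Since $E/\log\log d\to\infty$ and $n\le e^{Cd}$,
$$P\{x:|r(x,y)|>d^{-2}\}\le C\,2^d\big(C\sqrt{\log d}\,e^{-cE}\big)^{c_0d/4}\le e^{-c_1dE}/n$$
for some $c_1>0$.

*Conclusion.* Lemma 1 now applies with $\Lambda=c_1dE$, after enlarging $B$. Take $m=\lfloor c_2v/\varepsilon^2\rfloor$ with $c_2$ small. If $m\ge1$, then
$$\mathcal H_d(\varepsilon)\ge c\,dE\,v/\varepsilon^2=c\,tv.$$
In (ii), $v/\varepsilon^2$ is exponentially large, so $m\ge1$. In (i) the range $\sqrt{c_2}<\varepsilon\le1/4$ remains. By a volume comparison, $X^d$ contains $(c\sqrt d)^d$ points at mutual distance at least $2$. The corresponding functions $k_x$ are more than $1/2$ apart in the sup-norm. Hence $\mathcal H_d(1/4)\ge c\,d\log d$, which covers this range. □

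Taking $\alpha=p/2$ when $p<2$, and using part (i) otherwise, we obtain the order of the constants studied in [17].

**Corollary 7.** *For fixed $\sigma>0$ and $p>0$, as $d\to\infty$,*
$$K_p(d)\asymp\begin{cases}Z(p/2)^d\;d^{(p-1)/2}\Big(\dfrac{\log d}{\log\log d}\Big)^{p/2},&0<p<2,\\[2mm] d\log d,&p\ge2.\end{cases}$$

**Remark 8.** For fixed $d$, the order (1) is the same in $L_2([0,1]^d)$ and in the sup-norm [11]. This fails in high dimensions. If $\mu_0$ is the uniform design, Carl's inequality [3] bounds the $L_2$-entropy by $C\,Z_{\mu_0}(\alpha)^d\varepsilon^{-2\alpha}$. The maximizer is unique and atomic, so $Z_{\mu_0}(\alpha)<Z(\alpha)$. In the range of Theorem 6(ii), the sup-norm entropy is therefore larger by a factor exponential in $d$.

**Remark 9.** We have not tracked the dependence of the constants on $\sigma$ and $\alpha$. In particular, Theorem 6 does not give the exact order when $\sqrt d\ll\log\varepsilon^{-2}-\theta_*d\ll d$, or when $d$ and $d^{-1}\log\varepsilon^{-1}$ tend to infinity together.

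## 5. An application to small deviations of Gaussian fields

Return to $[0,1]^d$, where $G_d$ has covariance $\exp(-\sigma^2\|x-y\|_2^2)$. Its small deviations were studied for fixed dimension in [1,11]. We now let the dimension grow.

The number $\log Z(\alpha)-(1-\alpha)\theta(\alpha)$ is the value at $1$ of the tangent to $\log Z$ at $\alpha$. By Section 2.2 it increases continuously from $-\infty$ to $0$ as $\alpha$ runs through $(0,1)$.

**Theorem 10.** *Fix $\sigma>0$ and $0<\varrho<1$, and define $\alpha\in(0,1)$ by*
$$\log Z(\alpha)-(1-\alpha)\theta(\alpha)=2\log\varrho.$$
*Then, as $d\to\infty$,*
$$-\log\mathbb P\Big(\sup_{x\in[0,1]^d}|G_d(x)|\le\varrho^d\Big)\asymp\left[\frac{Z(\alpha)^d}{\sqrt d}\Big(\frac{d\log d}{\varrho^{2d}\log\log d}\Big)^\alpha\right]^{1/(1-\alpha)}.$$

**Proof.** Define $\varepsilon$ by $\varepsilon^2\Phi_d(\varepsilon)=\varrho^{2d}$. Then $\Phi_d(\varepsilon)$ equals the right side of the assertion, and
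$$\log\varepsilon^{-2}=\theta(\alpha)d+O(\log d).$$
Since $\alpha<1$, the upper bound follows from (26) with $\varepsilon$ replaced by a small constant multiple of it.

For the lower bound, fix $B\ge1$. By (3) and Theorem 6(ii) with $A=1$, for large $d$,
$$\varphi_d(\varrho^d)\ge\mathcal H_d(B\varepsilon)-\frac{2\varrho^{2d}}{B^2\varepsilon^2}\ge\big(cB^{-2\alpha}-2B^{-2}\big)\Phi_d(\varepsilon).$$
Here $c$ does not depend on $B$, so the factor in parentheses is positive for large $B$. □
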